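\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dev}{\operatorname{dev}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}
\title{A complexity law for multilevel stochastic methods\\ with application to the reuse of coarse samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multilevel stochastic methods replace expensive fine iterations by work on coarse models built from a subsample. We determine how many fine iterations can be saved in this way. Suppose that a method evaluates the exact gradient $R$ times, and knows $b$ sampled losses in full, with no limit on the work spent on them. If the best one-level method needs $R_0$ gradients, then the best dimension-free trade-off is
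\[
R\,(R+b)\asymp R_0^2 .
\]
We prove this up to a logarithmic factor for stationary points of nonconvex problems, and up to constants for convex losses (with $b$ at most exponential in $R$). The law is attained by methods that use each sample in a single step. In particular, a coarse sample of size $b_0$ divides the number of fine iterations by $\sqrt{b_0}$ if it is redrawn at every iteration. If it is drawn once, it saves at most a logarithmic factor at high accuracy, whatever the number of levels and the coarse solver.
\end{abstract}

\section{Introduction}

We consider stochastic optimization problems of the form
\begin{equation}\label{pb}
\min_{x\in\R^n} f(x)=\E[\phi(x;\xi)],
\end{equation}
where the losses $\phi(\cdot;\xi)$ are smooth and an accurate gradient of $f$ is expensive, because it requires a pass over all the data or a large simulation.

Multilevel methods \cite{nash,gst} reduce the number of such \emph{fine} evaluations by minimizing cheap \emph{coarse} models, corrected by a linear term so that they match the fine gradient at the current iterate. Marini, Porcelli and Riccietti \cite{mpr} extended them to \eqref{pb}. In their method MU$^\ell$STREG the coarse models can be averages over nested random subsamples. Once drawn, such a model is an ordinary deterministic function, which can be evaluated at will and handed to any solver. They prove almost sure convergence, and observe substantial savings in experiments.

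This leaves open the question that motivates the approach: \emph{how many fine iterations can a given amount of coarse data save?} One could hope for a lot. A subsample of size $b$ approximates gradient differences with an error of order $b^{-1/2}$ at any given pair of points, so the same subsample might serve throughout the run. The usual lower bounds do not exclude this, because they charge for every evaluation of a sampled loss.

We answer the question for guarantees that do not depend on the dimension. Let a method make $R$ exact fine evaluations and know $b$ sampled losses completely. The optimal trade-off is
\begin{equation}\label{law}
R\,(R+b)\asymp R_0^2,\qquad\text{that is,}\qquad R\asymp\min\{R_0,\;R_0^2/b\},
\end{equation}
where $R_0$ is the one-level complexity. This is what one gets by cutting the sample into $R$ disjoint parts, one for each fine iteration. In the worst case, knowing a sampled loss everywhere is thus worth about as much as evaluating its gradient at two points.

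\paragraph{Contributions}
\begin{itemize}
\item For nonconvex problems, where $R_0\asymp L\Delta/\epsilon^2$, we prove \eqref{law} up to a logarithmic factor (Theorem \ref{thm:nc}). The lower bound covers all randomized methods, and hence every number of levels, cycling scheme and coarse solver.
\item We deduce that redrawing the hierarchy, as is done in \cite{mpr}, is necessary. A hierarchy drawn once gives no asymptotic gain over gradient descent beyond a logarithm (Corollary \ref{cor}).
\item For convex losses, where $R_0\asymp\sqrt{LD^2/\epsilon}$, we prove \eqref{law} up to constants (Theorem \ref{thm:cvx}). The lower bound holds for quadratics and is explicit in $n$. It shows that no algorithm can remove the factor $\log n$ from the guarantees for subsampled preconditioners.
\end{itemize}
The lower bounds are the new results. The upper bounds come from known variance reduction methods, whose short analyses we include.

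\paragraph{Related work}
\textit{Multilevel methods.} General complexity analyses of multilevel methods show that coarse steps preserve the one-level bound \cite{gst,cgrv,prs}. Hierarchies of samples are used in \cite{bkk,mpr}.

\textit{Reuse of samples.} A fixed subsample with a first-order correction also underlies statistical preconditioning \cite{dane,spag}. For convex quadratics with condition number $\kappa$, matrix concentration leads to about $\sqrt{\kappa\log(n)/b}$ full gradients. Jin, Karmarkar, Sidford and Wang \cite{jksw} obtain this trade-off, up to logarithmic factors, for general strongly convex finite sums. Theirs is the closest work on the algorithmic side. We show that the dimension-free trade-off is polynomially worse.

\textit{Lower bounds.} The bounds of \cite{carmon,fang,arjevani} count local evaluations, as does the recent bound with reusable samples in \cite{chen}. As observed in \cite{mbprox}, the bound of \cite{arjevani} does not formally cover methods that minimize a corrected mini-batch model. Full access to the sampled losses is the global oracle of Foster et al.\ \cite{foster}, who study it for convex problems and without exact gradients. We know of no earlier tight bound for methods that have both resources.

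\textit{Techniques.} Our nonconvex construction borrows the fingerprinting argument of adaptive data analysis \cite{hu,su}, von Neumann's restoration of faulty circuits \cite{vn}, the heavy-tailed weights of precision sampling \cite{ako}, and the scaling by rare informative samples of \cite{arjevani}. The convex bound uses Nemirovski's extremal spectrum \cite{nem} and a reduction to Krylov spaces in the spirit of \cite{chewi}.

\paragraph{Organization of the paper}
Section \ref{sec:model} describes the class of methods and a method that uses each sample once. Section \ref{sec:nc} contains the nonconvex theory and section \ref{sec:cvx} the convex one. Limitations and open questions are discussed in section \ref{sec:concl}.

\section{Multilevel methods with a hierarchy of samples}\label{sec:model}

\paragraph{The problem classes}
The starting point is $0$ and the dimension $n$ is arbitrary. The losses are differentiable and $\nabla f=\E[\nabla\phi(\cdot;\xi)]$.

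\begin{assumption}[nonconvex case]\label{hp:nc}
We have $f(0)-\inf f\le\Delta$, and $\E\|\nabla\phi(x;\xi)-\nabla\phi(x';\xi)\|^2\le L^2\|x-x'\|^2$ for all $x,x'$.
\end{assumption}

\begin{assumption}[convex case]\label{hp:cvx}
Each $\phi(\cdot;\xi)$ is convex with $L$-Lipschitz gradient, and $f$ has a minimizer $x^*$ with $\|x^*\|\le D$.
\end{assumption}

\paragraph{Fine and coarse information}

\begin{definition}
An \emph{$(R,b)$-method} is a measurable, possibly randomized, procedure of the following kind. It receives $b$ independent losses $\phi(\cdot;\xi_1),\dots,\phi(\cdot;\xi_b)$ as whole functions. It makes $R$ adaptive calls to the fine oracle $x\mapsto(f(x),\nabla f(x))$, and returns a point $\hat x$. It \emph{solves} a class of problems if $\|\nabla f(\hat x)\|\le\epsilon$ with probability at least $1/2$ on every problem of the class.
\end{definition}

\begin{example}
With an exact fine level, a coarse step of \cite{mpr} at $x_k$ approximately minimizes
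\[
f^{\mathcal S}(x_k+s)+\big(\nabla f(x_k)-\nabla f^{\mathcal S}(x_k)\big)^Ts+\tfrac12\lambda_k\|\nabla f(x_k)\|\,\|s\|^2,
\]
where $f^{\mathcal S}$ is the average loss over a sample $\mathcal S$. The minimization may recurse on subsets of $\mathcal S$ or of the variables, and may use derivatives of any order. This is an $(R,b)$-method, where $R$ counts the fine evaluations and $b$ is the total number of samples drawn.
\end{example}

\subsection{A method that uses each sample once}

Algorithm \ref{alg} is the recursive estimator of \cite{sarah,fang}, written with coarse models.

\begin{algorithm}[h]
\caption{Single-use coarse models}\label{alg}
\begin{algorithmic}[1]
\State $\bullet$ \textbf{Initialization:} Set $x_0=0$, $q=1+\lfloor b/R\rfloor$ and $\eta=1/(2L\sqrt q)$.
\For{$j=0,\dots,Rq-1$}
\State $\bullet$ \textbf{Fine step:} If $q$ divides $j$, set $v_j=\nabla f(x_j)$.
\State $\bullet$ \textbf{Coarse step:} Otherwise take an unused sample $\xi$, and let $v_j$ be the gradient at $x_j$ of the model $\phi(x;\xi)+(v_{j-1}-\nabla\phi(x_{j-1};\xi))^Tx$.
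\State $\bullet$ \textbf{Update:} Set $x_{j+1}=x_j-\eta v_j$.
\EndFor
\State Return $\hat x$ drawn uniformly from $x_0,\dots,x_{Rq-1}$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:up}
Under Assumption \ref{hp:nc}, Algorithm \ref{alg} is an $(R,b)$-method with $\E\|\nabla f(\hat x)\|^2\le 6L\Delta/\sqrt{R(R+b)}$.
\end{lemma}
\begin{proof}
Between two fine steps, $v_j-\nabla f(x_j)$ is a martingale that starts at $0$. Its increment at step $j$ has second moment at most $L^2\eta^2\E\|v_{j-1}\|^2$. Hence $\sum_j\E\|v_j-\nabla f(x_j)\|^2\le\frac14\sum_j\E\|v_j\|^2$. Since $\nabla f$ is $L$-Lipschitz and $L\eta\le1/2$,
\[
f(x_{j+1})\le f(x_j)-\tfrac\eta2\|\nabla f(x_j)\|^2-\tfrac\eta4\|v_j\|^2+\tfrac\eta2\|v_j-\nabla f(x_j)\|^2 .
\]
Summing gives $\E\|\nabla f(\hat x)\|^2\le4L\Delta/(R\sqrt q)$, and $q\ge(R+b)/(2R)$.
\end{proof}

\section{Complexity theory}\label{sec:nc}

In this section we show that Algorithm \ref{alg} is nearly optimal. The coordinates of the hard problem are indexed by transcripts of a game, which we call words. At each stage of the game one must guess many hidden numbers, chosen according to the transcript so far, and report a checksum of the guesses.

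Guesses computed from the samples alone are correlated with their noise, so some sample disagrees with the correct checksum. The loss of that sample contains nothing about the continuation of this transcript. Each loss tests a transcript against its own data only, so reading it in full gives nothing else away. Every stage therefore costs one sample or one fine call.

Two requirements compete when the game is turned into a smooth function. A fine call must not inspect all transcripts at once, so small coordinates have to be ignored. Yet no stationary point may stop the game early, even one that is spread over many small coordinates. A redundant network with random weights reconciles the two.

Throughout, $c$ and $C$ denote positive absolute constants. We first fix some particular ones. For $\theta\in(0,1)$ with $1/\theta$ an integer, let
\[
m=\theta^{-12},\qquad\Gamma=\sqrt{2000(1+\ln 2m)},\qquad\gamma=\frac1{500\,\Gamma}.
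\]
Since $\Gamma^2=O(\ln(1/\theta))$, we can fix $\theta$ so that $\theta\le\gamma^6$. We fix $C_0$ so that the modulus of a standard normal variable falls outside $[2/C_0,C_0/2]$ with probability at most $10^{-4}/m$. We also fix a smooth nondecreasing function $g$ with
\begin{equation}\label{gate}
g(s)=0\ \ (s\le\theta^3),\qquad g(s)=s\ \ (s\ge\theta),\qquad g(s)\le s,\quad sg'(s)\le2g(s)+\theta s\ \ (s\ge0).
\end{equation}
For instance, take $g(s)=\theta s(e^{\psi(\ln s)}-1)$ for $s>0$. Here $\psi$ is smooth, $0\le\psi'\le1$, $\psi=0$ up to $3\ln\theta$, and $\psi=\ln(1+1/\theta)$ from $\ln\theta$ on.

The size of the problem is governed by an integer $H$, \emph{always assumed to exceed a sufficiently large absolute constant}. We set
\[
J=\lceil14\log_2H\rceil,\quad K=2^J,\quad S=\Big\lfloor\frac H{2J+1}\Big\rfloor,\quad M=4^H,\quad\sigma=H^2,\quad Q=1000 .
\]

\subsection{The hard problem}

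\paragraph{The network}
There are layers $t=0,\dots,S(2J+1)$, and the layers $t\ge1$ form $S$ consecutive \emph{stages} of $2J+1$ layers. Within a stage, \emph{union} and \emph{product} layers alternate, beginning and ending with a union layer. The first layer of a stage is its \emph{answer layer} and the last is its \emph{key layer}.

Layer $t$ has $W_t=M(QM)^t$ \emph{cells}. For $t\ge1$, a cell is a triple $(r',i,\ell)$, where $r'$ is a cell of layer $t-1$, $1\le i\le Q$ and $1\le\ell\le M$. Its two \emph{inputs} are $r'$ and $\pi_{t,i}(r')$, where the $\pi_{t,i}$ are permutations of layer $t-1$. The $M$ cells with the same $(r',i)$ form a \emph{group}. Every cell of layer $t-1$ thus fills $2QM$ input slots. A product cell is \emph{degenerate} if its two inputs have a common ancestor in the answer layer of its stage. Here a cell counts as its own ancestor.

\begin{lemma}\label{lem:wire}
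The permutations can be chosen so that, in every layer $t\ge1$:
\begin{enumerate}
\item[(i)] for every set $Z$ of at most $W_{t-1}/20$ cells of layer $t-1$, at most $W_t/100$ cells have both inputs in $Z$;
\item[(ii)] at most $W_t/1000$ cells are degenerate.
\end{enumerate}
\end{lemma}
\begin{proof}
Proceed layer by layer with independent uniform permutations, and write $W=W_{t-1}$. Fix $Z$. At most $50W$ groups have their first input in $Z$. The probability that $10W$ of them also have their second input in $Z$ is at most $\binom{50W}{10W}20^{-10W}\le(e/4)^{10W}$. So (i) fails with probability at most $2^W(e/4)^{10W}<1/2$.

A cell has at most $K^2$ ancestors in the answer layer of its stage. Each cell of that layer is an ancestor of a fraction at most $K^2/M$ of any layer of the stage. Hence a group is degenerate with probability at most $K^4/M$, which tends to $0$ as $H$ grows. By Markov's inequality, (ii) fails with probability less than $1/2$.
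\end{proof}

\paragraph{Words}
Each cell has a finite set of \emph{words}. A cell of layer $0$ has one word. For the other cells we first define \emph{stems}:
\begin{itemize}
\item a stem of a union cell is a word of one of its inputs, tagged with the number of the slot;
\item a stem of a nondegenerate product cell is a pair of words, one from each input;
\item a degenerate cell has no stems.
\end{itemize}
All the cells of a group have the same stems. Outside the answer and key layers, the words of a cell $r$ are the pairs $(r,o)$, where $o$ is a stem. In those two layers they are the triples $(r,o,\alpha)$ with $\alpha$ an integer. An \emph{answer} satisfies $\sigma/C_0\le|\alpha|\le C_0\sigma$, and a \emph{key} satisfies $|\alpha|\le M$.

Unfolding the definition, a word is a tree of at most $2^{H+1}$ \emph{subwords}, itself included. There are at most $e^{CH^2}$ cells, and so at most $\exp(C2^HH^2)$ words.

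A \emph{challenge} is a pair $c=(r,o)$, where $r$ is an answer cell and $o$ is one of its stems. A stem of a key cell contains exactly $K$ answers $\alpha_1,\dots,\alpha_K$ from the current stage. They belong to challenges $c_1,\dots,c_K$, which are distinct because degenerate cells have no stems. Given an array $v=(v_c)$ of real numbers, the \emph{target} of $(r,o)$ is
\begin{equation}\label{target}
\tau(r,o;v)=v_{(r,o)}\ \text{ in an answer layer},\qquad
\tau(r,o;v)=\frac{1}{C_0\sigma\sqrt K}\sum_{j=1}^K\alpha_jv_{c_j}\ \text{ in a key layer}.
\end{equation}
The \emph{deviation} $\dev(w;v)$ of a word $w$ is the maximum of $|\alpha-\tau(r,o;v)|$ over its subwords of the form $(r,o,\alpha)$. It is $0$ if there are none.

\paragraph{Hidden data and samples}
An instance is specified by two random arrays with independent entries.
\begin{itemize}
\item Each challenge $c$ has a hidden number $u_c\sim N(0,\sigma^2)$.
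\item Each stem $o$ of each cell $r$ has a weight $\omega_{r,o}=\sqrt{2m/j}$, with $j$ uniform in $\{1,\dots,2m\}$.
\end{itemize}
A word is \emph{valid} if $\dev(w;u)\le H+2$.

Given the instance, a sample is a pair $\xi=(z,z')$ of arrays, all of whose entries are independent, with $z_c,z'_c\sim N(u_c,H^{-2})$. By \eqref{target}, each difference $\tau(r,o;z)-\tau(r,o;u)$ is a centred Gaussian variable with variance at most $H^{-2}$. We say that $\xi$ is \emph{typical} for $(r,o)$ if, for both $z$ and $z'$, these differences are at most $1/2$ in modulus at $(r,o)$ and at all subwords of $o$. A sample is typical for a word if it is typical for its cell and stem. In each case
\begin{equation}\label{typical}
\Pp(\xi\text{ is not typical})\le\zeta:=2^{H+3}e^{-H^2/8},
\end{equation}
and $\zeta$ is smaller than any given constant when $H$ is large.

In layer $t$, the sample \emph{accepts} a union stem $w$ if $\dev(w;z)\le t$. It accepts a product stem $(w,w')$ if $\dev(w;z)\le t$ and $\dev(w';z')\le t$. The \emph{successor} of an accepted stem $o$ of $r$ is $(r,o)$. In answer and key layers it is instead $(r,o,\lfloor\tau(r,o;z)\rfloor)$, provided that this is a word.

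\paragraph{The losses}
The variable $y$ has a block $y_r$ for each cell in the layers $t\ge1$, with one coordinate $y_w$ for each word of the cell. The coordinates of layer $0$ are constants equal to $1$. We write $|\cdot|$ for the usual Euclidean norm, and equip the whole space with
\[
\|y\|^2=\sum_{t\ge1}\frac1{W_t}\sum_{r\in\text{layer }t}|y_r|^2 .
\]
Gradients refer to this norm, which becomes the standard one after rescaling the coordinates.

Put $g_o(y)=g(y_w)$ for a union stem $w$, and $g_o(y)=g(y_w)g(y_{w'})$ for a product stem $(w,w')$. The \emph{pull} on the cell $r$ is
\[
P_r(y;\xi)=\sum_o\omega_{r,o}\,g_o(y)\,e_{\text{successor of }o},
\]
where the sum runs over the accepted stems that have a successor, and $e_w$ is a coordinate vector.

Let $\cK_r$ be the set of nonnegative vectors in the unit ball of block $r$. Let $\rho$ act on each block as a fixed smooth radial map that is the identity on the ball of radius $2$, takes values in the ball of radius $3$, and has bounded first and second derivatives. With an absolute constant $\mu$ to be fixed in Lemma \ref{lem:stat}, define
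\begin{equation}\label{loss}
\phi(y;\xi)=\sum_{t\ge1}\frac1{W_t}\sum_{r\in\text{layer }t}\Big[\frac\mu2\operatorname{dist}^2(y_r,\cK_r)-\big\langle\rho(y_r),P_r(\rho(y);\xi)\big\rangle\Big],\qquad f=\E_\xi[\phi(\cdot;\xi)] .
\end{equation}

\begin{lemma}\label{lem:smooth}
There is an absolute constant $C_1$, independent of $\mu$, that bounds each inner product in \eqref{loss} and its first two derivatives, as a function of its three blocks. For every instance and every sample, $\nabla\phi(\cdot;\xi)$ is $L_0$-Lipschitz with $L_0=\mu+3C_1$. Moreover $f(0)-\inf f\le C_1H$.
\end{lemma}
\begin{proof}
Applied coordinatewise, $g$ defines a map that does not increase the norm and whose first two derivatives are bounded by $\sup|g'|$ and $\sup|g''|$, in any dimension. The pull is the direct sum or tensor product of two such maps, followed by a linear map. Distinct stems have distinct successors, so this linear map has norm at most $\sqrt{2m}$. All arguments are bounded thanks to $\rho$, which gives the first claim.

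A cell of layer $t$ occurs in its own term, with weight $1/W_t$, and in slots of total weight at most $2/W_t$. This gives $L_0$. Finally, $\phi(0;\xi)=0$ and $\phi\ge-C_1H$.
\end{proof}

\subsection{Complexity analysis}

We first show that the weights single out one stem in almost every cell. Let $\beta=(\beta_o)$ be a nonzero nonnegative vector indexed by the stems of a cell $r$, and write $\omega_r\beta=(\omega_{r,o}\beta_o)$. A stem is \emph{regular} if $r$ is not an answer cell, or if $2\sigma/C_0\le|u_{(r,o)}|\le C_0\sigma/2$. We call $r$ \emph{good for} $\beta$ if
\[
|\omega_r\beta|\le\Gamma|\beta|\qquad\text{and}\qquad\omega_{r,o}\beta_o\ge|\beta|/10\ \text{ for some regular stem }o .
\]

\begin{lemma}\label{lem:weights}
With probability at least $0.99$, the instance has the following property, denoted by $\cE$. For every group and every such $\beta$ with at most $m$ nonzero entries:
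\begin{enumerate}
\item[(i)] the average of $|\omega_r\beta|^2$ over the group is at most $\Gamma^2|\beta|^2/1000$;
\item[(ii)] all but a fraction $0.002$ of the cells of the group are good for $\beta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a group and a set of at most $m$ stems. The \emph{pattern} of a cell lists the weights of these stems and says which of them are regular. The $M$ patterns of the group are i.i.d., and each possible pattern has probability at least an absolute constant. By the Chernoff bound, no pattern has a frequency above twice its probability, except with probability $Ce^{-cM}$. There are at most $\exp(C2^HH^2)$ choices of the group and the set, while $M=4^H$. So the frequency bound holds for all choices with probability at least $0.99$. We show that it implies $\cE$.

Part (i) follows from $2\E[\omega_{r,o}^2]\le2(1+\ln2m)=\Gamma^2/1000$. By (i), the first condition for goodness fails on a fraction at most $0.001$ of the group.

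For the second condition, let $q_o=\beta_o^2/|\beta|^2$. The stems with $q_o\ge1/(2m)$ satisfy $\sum q_o\ge1/2$. Each of them has $\omega_{r,o}^2q_o\ge1/100$ with probability at least $\min\{1,50q_o\}$, independently of the others. So none does with probability at most $e^{-25}$. Some stem in the support of $\beta$ is irregular with probability at most $10^{-4}$. Both events depend only on the pattern, so their union has frequency at most $2(e^{-25}+10^{-4})<0.001$.
\end{proof}

We now fix an instance with property $\cE$. Write block $r$ of the gradient as
\[
\nabla_rf(y)=\mu(y_r-\bar y_r)-G_r(y),
\]
where $\bar y_r$ is the projection of $y_r$ on $\cK_r$. Call $y$ \emph{feasible} if $y=\bar y$. For a word $w$ of layer $t$, let $p_w=\Pp(\dev(w;z)\le t+1)$. For feasible $y$, define
\[
a_r=\Big(\sum_{w\text{ word of }r}p_w^2\,g(y_w)^2\Big)^{1/2}\le1,\qquad\beta^r_o=\Pp(o\text{ is accepted})\,g_o(y).
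\]
The vector $\beta^r$ is the same for all the cells of a group. By \eqref{gate}, it has at most $m$ nonzero entries. If the inputs of $r$ are $r'$ and $r''$, then
\begin{equation}\label{beta}
|\beta^r|=\sqrt{a_{r'}^2+a_{r''}^2}\ \text{ (union cell)},\qquad|\beta^r|=a_{r'}a_{r''}\ \text{ (nondegenerate product cell)}.
\end{equation}
The second identity uses the independence of $z$ and $z'$. The next lemma shows that a cell in equilibrium amplifies a weak input.

\begin{lemma}\label{lem:cell}
Let $\cE$ hold and let $y$ be feasible. Suppose that $|\beta^r|\ge\theta$, that $r$ is good for $\beta^r$, and that $G_r(y)$ is within distance $\theta^2$ of the normal cone of $\cK_r$ at $y_r$. Then $a_r\ge\gamma|\beta^r|^{1/2}$.
\end{lemma}
\begin{proof}
Let $t$ be the layer of $r$, and put $\beta=|\beta^r|\in[\theta,\sqrt2]$. Since $\rho$ is the identity near $y$, we have $G:=G_r(y)=P+B$. Here $P=\E[P_r(y;\xi)]$, and $B$ collects the contributions of the slots of layer $t+1$ filled by $r$, each with the factor $1/(QM)$. Both $P$ and $B$ are nonnegative.

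\emph{A large coordinate of $P$.} Let $o$ be a regular stem with $\omega_{r,o}\beta^r_o\ge\beta/10$. It is accepted with probability $p\ge\theta/(10\sqrt{2m})\ge2\zeta$. By \eqref{typical}, with probability at least $p/2$ the sample accepts $o$ and is typical for $(r,o)$.

On this event the successor exists. In an answer layer this follows from regularity. In a key layer it follows from $|\tau(r,o;z)|\le\sqrt K(C_0\sigma+H)\le M$. Moreover the successor is one of at most two words, and its deviation from $u$ is at most $t+1/2$. Such a word has deviation at most $t+1$ from every sample that is typical for it. Hence there is a word $w$ with
\begin{equation}\label{heavy}
G_w\ge P_w\ge\beta/40,\qquad p_w\ge1-\zeta\ge1/2 .
\end{equation}

\emph{An upper bound on $\langle G,y_r\rangle$.} The entries of $P$ on the words with stem $o$ sum to at most $\omega_{r,o}\beta^r_o$. So $|P|\le|\omega_r\beta^r|\le\Gamma\beta$.

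Consider now a slot filled by $r$ in a cell $s$. Up to the factor $1/(QM)$, it contributes $\langle y_s,\tilde P_s\rangle$ to $\langle B,y_r\rangle$, where $\tilde P_s$ is the mean pull on $s$ with each $g(y_v)$ in that slot replaced by $y_vg'(y_v)$. As before, $|\tilde P_s|\le|\omega_s\tilde\beta|$, where $\tilde\beta$ is obtained from $\beta^s$ by the same replacement. By \eqref{gate}, $\tilde\beta$ has at most $m$ nonzero entries and $|\tilde\beta|\le2a_r+\theta$. The slots come in $2Q$ families of $M$, each family lying in one group. Lemma \ref{lem:weights}(i) therefore gives $\langle B,y_r\rangle\le2\Gamma(2a_r+\theta)/\sqrt{1000}$. Hence
\begin{equation}\label{virial}
\langle G,y_r\rangle\le\Gamma(\beta+a_r+\theta).
\end{equation}

\emph{Equilibrium.} The vector $\hat G=G/|G|$ belongs to $\cK_r$, and $|y_r|\le1$. The assumption on the normal cone yields
\[
\tfrac12|G|\,|\hat G-y_r|^2\le|G|-\langle G,y_r\rangle=\langle G,\hat G-y_r\rangle\le\theta^2|\hat G-y_r| .
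\]
Thus $|\hat G-y_r|\le2\theta^2/|G|$ and $|G|\le\langle G,y_r\rangle+2\theta^2$. If $a_r>\sqrt\beta$ there is nothing to prove. Otherwise \eqref{virial} gives $|G|\le5\Gamma\sqrt\beta$, and by \eqref{heavy}
\[
y_w\ge\frac{\beta/40-2\theta^2}{|G|}\ge\frac{\beta/50}{5\Gamma\sqrt\beta}=2\gamma\sqrt\beta\ge\theta .
\]
So $g(y_w)=y_w$, and $a_r\ge p_wy_w\ge\gamma\sqrt\beta$.
\end{proof}

We can now show that every approximate stationary point contains a complete play of the game.

\begin{lemma}\label{lem:stat}
There are absolute constants $\mu$ and $\epsilon_0>0$ with the following property. If $\cE$ holds and $\|\nabla f(y)\|\le\epsilon_0$, then $\bar y_w\ge\theta^3$ for some valid word $w$ of the last layer.
\end{lemma}
\begin{proof}
The vector $\mu(y_r-\bar y_r)$ is normal to $\cK_r$ at $\bar y_r$. Its distance from $G_r(\bar y)$ is at most
\[
d_r=|\nabla_rf(y)|+|G_r(y)-G_r(\bar y)| .
\]
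In every layer the average of $|\nabla_rf(y)|$ is at most $\epsilon_0$, and $|G_r|\le3C_1$ by Lemma \ref{lem:smooth}. So the average of $|y_r-\bar y_r|$ is at most $(\epsilon_0+3C_1)/\mu$. All the cells of a layer fill the same number of slots. By Lemma \ref{lem:smooth} again, the average of $d_r$ over a layer is therefore at most $\epsilon_0+9C_1(\epsilon_0+3C_1)/\mu$. Fix $\epsilon_0$ and $\mu$ so that this is at most $\theta^2/200$. Then $d_r>\theta^2$ on a fraction at most $0.005$ of each layer.

Evaluate $a_r$ and $\beta^r$ at $\bar y$. Call $r$ \emph{faulty} if it is degenerate, if $d_r>\theta^2$, or if $\beta^r\ne0$ and $r$ is not good for $\beta^r$. By Lemmas \ref{lem:wire}(ii) and \ref{lem:weights}(ii), at most $1\%$ of each layer is faulty.

Call a product cell \emph{live} if $a_r\ge\gamma^4$, and any other cell live if $a_r\ge\gamma^3$. All the cells of layer $0$ are live. Recall that $\theta\le\gamma^6$. By \eqref{beta} and Lemma \ref{lem:cell}:
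\begin{itemize}
\item a nonfaulty union cell with at least one live input has $|\beta^r|\ge\gamma^4$, and is live;
\item a nonfaulty product cell with two live inputs has $|\beta^r|\ge\gamma^6$, and is live.
\end{itemize}
By induction, the fraction of cells that are not live is at most $2\%$ in union layers and at most $5\%$ in product layers. Indeed, in a union layer it is at most $1\%+1\%$ by Lemma \ref{lem:wire}(i), and in a product layer it is at most $2\cdot2\%+1\%$.

So the last layer has a live cell. At most $\theta^{-6}$ of its words have $g(\bar y_w)>0$, so one of them has $p_wg(\bar y_w)\ge\gamma^3\theta^3$. Then $\bar y_w\ge\theta^3$ and $p_w>\zeta$. By \eqref{typical}, some typical sample has $\dev(w;z)\le H+1$. Hence $w$ is valid.
\end{proof}

The last lemma states that each stage costs a fine call or one of the $2b$ sampled arrays.

\begin{lemma}\label{lem:game}
Let $R+2b<S$, and run an $(R,b)$-method on a random instance, with output $y$. With probability at least $0.99$, no valid word of the last layer has $\bar y_w\ge\theta^3$.
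\end{lemma}
\begin{proof}
Fix the internal randomness of the method and the weights, and regard $\bar y$ as call number $R+1$. We reveal entries of the hidden arrays, in such a way that they determine everything the method sees.

\emph{The samples.} Let $z^1,\dots,z^{2b}$ be the arrays in the $b$ samples. For a word $w$, put
\[
A(w)=\{i:\dev(w;z^i)\le H\}.
\]
Before the first call we reveal, stage by stage, the entries $z^i_c$ such that $i\in A(w)$, where $w$ is the word in the stem of $c$. For $t\le H$, the condition $\dev(w;z^i)\le t$ can be tested on entries already revealed: examine the subwords of $w$ from the bottom up, and stop at the first violation. So the rule is well defined, and the revealed entries determine the $b$ losses completely.

\emph{The fine calls.} A call at $y$ \emph{probes} the words with $\rho(y)_w\ge\theta^3$, and all their subwords. These are at most $e^{CH^2}$ words, and they include those of layer $0$. After the call we reveal $u_c$ for every challenge $c$ whose stem is a probed word.

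If a stem $o$ contains a word that is not probed, then $g_o(\rho(\cdot))$ vanishes near $y$. For the other stems, the law of acceptance and of the successor depends only on the revealed entries of $u$. So these entries determine $f$ in a neighbourhood of $y$.

Each decision to reveal an entry depends only on entries revealed before. Hence, at any time, the unrevealed $u_c$ are conditionally independent, and each has the usual Gaussian posterior given its revealed entries $z^i_c$.

\emph{Counting stages.} Let $k(w)$ be the number of the first call that probes $w$. Let $w$ be a probed word of a key layer, with challenges $c_1,\dots,c_K$. Let $w_j$ be the word in the stem of $c_j$. It lies in the previous key layer or in layer $0$, and
\[
k(w_j)\le k(w),\qquad A(w_j)\supseteq A(w).
\]
Call $w$ \emph{free} if both relations are equalities for all $j$. If $w$ is not free, then $k(\cdot)+2b-|A(\cdot)|$ is strictly smaller at some $w_j$ than at $w$. This quantity lies between $1$ and $R+1+2b$, and $S>R+2b$. So a probed valid word of the last layer has a free subword, which is also valid. It remains to show that valid free words are unlikely.

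\emph{Free words.} Condition on everything revealed before a given call. This determines which words are first probed at that call and which of them are free. Fix such a free word $w=(r,o,\alpha)$, with answers $\alpha_1,\dots,\alpha_K$, and put $A=A(w)$.

None of the $u_{c_j}$ has been revealed, and $z^i_{c_j}$ has been revealed exactly for $i\in A$. So $u_{c_j}$ has posterior variance $1/\nu$ and posterior mean $H^2\sum_{i\in A}z^i_{c_j}/\nu$, where $\nu=\sigma^{-2}+|A|H^2\le2H^3$. It follows that the array
\[
V=\sigma^{-2}u-H^2\sum_{i\in A}(z^i-u)
\]
has conditionally independent $N(0,\nu)$ entries at $c_1,\dots,c_K$. Write $\tau(v)=\tau(r,o;v)$, which is linear in $v$. By \eqref{target}, $\tau(V)$ is a centred Gaussian variable with variance at most $2H^3$.

Suppose that $w$ is valid. Then $\alpha_ju_{c_j}\ge\alpha_j^2-|\alpha_j|(H+2)\ge\sigma^2/(2C_0^2)$ for all $j$. For $i\in A$, both $\tau(z^i)$ and $\tau(u)$ are close to the key $\alpha$, so $|\tau(z^i)-\tau(u)|\le2H+2\le3H$. Since $\sqrt K\ge H^7$ and $|A|\le H$,
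\[
\tau(V)\ge\frac{\sqrt K}{2C_0^3\,\sigma}-3H^4\ge\frac{H^5}{2C_0^3}-3H^4\ge H^4 .
\]
This has conditional probability at most $e^{-H^5/4}$. A union bound over at most $H$ calls, and $e^{CH^2}$ words for each call, completes the proof.
\end{proof}

We are now ready to state the main result.

\begin{theorem}\label{thm:nc}
There is an absolute constant $c>0$ such that the following holds for all $L,\Delta,\epsilon>0$ and all integers $R\ge1$, $b\ge0$. Let $T=L\Delta/\epsilon^2$.
\begin{enumerate}
\item[(i)] If $\sqrt{R(R+b)}\ge12\,T$, then Algorithm \ref{alg} solves the problems satisfying Assumption \ref{hp:nc}.
\item[(ii)] If some $(R,b)$-method solves the problems satisfying Assumption \ref{hp:nc}, then
\[
\sqrt{R(R+b)}\;\ge\;\frac{c\,T}{\log(2R)} .
\]
\item[(iii)] If some $(R,b)$-method solves those among them in which every loss has an $L$-Lipschitz gradient, then $(R+b)\log(2R+2b)\ge c\,T$.
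\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) follows from Lemma \ref{lem:up} and Markov's inequality.

For (ii), let $p=R/(R+b)$, and let $\chi$ be a Bernoulli variable of mean $p$, independent of $\xi$. Rescale \eqref{loss} to
\[
\tilde\phi(x;\xi,\chi)=\frac\chi p\,\frac{\epsilon\lambda}{\epsilon_0}\,\phi\Big(\frac x\lambda;\xi\Big),\qquad\lambda=\frac{\epsilon L_0}{\epsilon_0L\sqrt p},\qquad H=\Big\lfloor\frac{\epsilon_0^2\sqrt p\,T}{L_0C_1}\Big\rfloor .
\]
Suppose that $H$ exceeds the absolute threshold required above and that $S>21R$. By Lemma \ref{lem:smooth}, Assumption \ref{hp:nc} holds for every instance. A point $x$ is $\epsilon$-stationary for the mean of $\tilde\phi$ exactly when $\|\nabla f(x/\lambda)\|\le\epsilon_0$.

Since $pb\le R$, at most $10R$ samples have $\chi=1$, with probability at least $0.9$. Outside an event of probability $0.1$, the method can therefore be simulated by an $(R,10R)$-method for \eqref{loss}. By Lemmas \ref{lem:weights}, \ref{lem:stat} and \ref{lem:game}, it succeeds on a random instance with probability at most $0.12$. This is a contradiction.

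So either $H$ is bounded by an absolute constant, or $S\le21R$. As $S\ge cH/\log H$ for large $H$, in both cases $H+1\le CR\log(2R)$. Hence $\sqrt p\,T\le CR\log(2R)$, which is (ii).

For (iii), take $p=1$, so that every loss has an $L$-Lipschitz gradient. The same argument shows that $H$ is bounded or $S\le R+2b$.
\end{proof}

The following corollary compares the two ways of running a hierarchy of a given size.

\begin{corollary}\label{cor}
Let $T\ge2$, and consider methods whose coarse levels are built on a sample of size $b_0\ge1$, for the problems satisfying Assumption \ref{hp:nc}.
\begin{itemize}
\item If the sample is redrawn after each fine call, then $\lceil12T/\sqrt{b_0}\rceil$ fine calls suffice. Any $R\ge1$ that suffices satisfies $R\ge cT/(\sqrt{b_0}\log T)$.
\item If the sample is drawn once and $b_0\le T/\log T$, any $R\ge1$ that suffices satisfies $R\ge cT/\log T$.
\end{itemize}
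\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:nc} with $b=Rb_0$ and with $b=b_0$. For the lower bounds we may assume that $R\le T$, so that $\log(2R)\le2\log T$.
\end{proof}

\begin{remark}
In the proof of Lemma \ref{lem:game}, a fine call reveals $f$ in a whole neighbourhood of the query. The lower bounds thus remain true if the coarse models are made coherent with $f$ to higher order, as in \cite{cgrv}.
\end{remark}

\section{The law for convex minimization}\label{sec:cvx}

Under Assumption \ref{hp:cvx} the law \eqref{law} holds for a different reason. A direction of curvature $\lambda$ can be missed by all $b$ samples with probability $(1-\lambda/L)^b$. On the missed directions the method faces a black-box quadratic, whose spectral measure has been damped by this factor. We show that on the range $[0,\Lambda]$ the damping is worth no more than $O(b\Lambda/L)$ extra gradient steps.

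We start by recalling a classical fact \cite{nem}.

\begin{lemma}\label{lem:cheb}
Let $\Lambda>0$ and let $q\ge1$ be an integer. There are $\lambda_0,\dots,\lambda_q\in(0,\Lambda]$ and positive weights $\mu_j$ with sum $1$ such that $\sum_j\mu_j\lambda_jp(\lambda_j)^2\ge\Lambda/(2q+1)^2$ for every polynomial $p$ of degree at most $q$ with $p(0)=1$.
\end{lemma}
\begin{proof}
Take $\lambda_j=\Lambda\cos^2(j\pi/(2q+1))$ and put $\delta=\sqrt\Lambda/(2q+1)$. Lagrange interpolation gives $1=p(0)=\sum_j\ell_jp(\lambda_j)$, with coefficients $\ell_j$ of alternating signs. Apply this to $p(\lambda)=(-1)^q\delta\,T_{2q+1}(\sqrt{\lambda/\Lambda})/\sqrt\lambda$, where $T_{2q+1}$ is the Chebyshev polynomial. We find that the numbers $\mu_j=\delta|\ell_j|/\sqrt{\lambda_j}$ sum to $1$. For a general $p$ we get $\delta\le\sum_j\mu_j\sqrt{\lambda_j}\,|p(\lambda_j)|$, and Jensen's inequality concludes the proof.
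\end{proof}

The next lemma confines an arbitrary method to a Krylov space.

\begin{lemma}\label{lem:krylov}
Fix a symmetric matrix $A$ and a vector $h$ in dimension greater than $2R+2$, and let $O$ be a uniformly random orthogonal matrix. Suppose that a method receives $Oh$, obtains $OAO^Tx_i$ at adaptively chosen points $x_1,\dots,x_R$, and returns $x_{R+1}$. Then, on an enlarged probability space, there are independent standard Gaussian vectors $g_1,\dots,g_{R+1}$ such that
\[
O^Tx_{R+1}\in\operatorname{span}\{A^ih,\ A^ig_j:\ 0\le i\le R,\ 1\le j\le R+1\}.
\]
\end{lemma}
\begin{proof}
We reveal $O$ on growing subspaces $V_i$, starting from $V_0=\operatorname{span}\{h\}$. Given what has been revealed, $O$ stays uniform among the orthogonal maps that agree with it.

Write $x_i=Ov+sw$, where $v\in V_{i-1}$, $s\in\R$, and $w$ is a unit vector orthogonal to $OV_{i-1}$. Given the past, $O^Tw$ is uniform on the unit sphere of $V_{i-1}^\perp$. Multiply it by an independent chi variable with $\dim V_{i-1}^\perp$ degrees of freedom, and add an independent standard Gaussian vector of $V_{i-1}$. The result $g_i$ is standard Gaussian and independent of the past, and $O^Tx_i\in V_{i-1}+\operatorname{span}\{g_i\}$.

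Now reveal $O^Tw$, and then the image under $O$ of $AO^Tx_i$. This answers the query, and gives $V_i=V_{i-1}+\operatorname{span}\{g_i,AO^Tx_i\}$. By induction, $V_i$ is contained in the span of the vectors $A^kh$ and $A^kg_j$ with $k,j\le i$.
\end{proof}

\begin{theorem}\label{thm:cvx}
Let $R\ge1$ and $b\ge0$ be integers.
\begin{enumerate}
\item[(i)] Let $t\in\{1,\dots,R\}$ and $n\ge1000R^3e^t$. For every $(R,b)$-method there is a problem on $\R^n$ with quadratic losses, satisfying Assumption \ref{hp:cvx}, on which with probability at least $3/4$
\[
f(\hat x)-f(x^*)\ge\frac{LD^2}{800\,R^2(1+b/t)} .
\]
For $t=R$ the right-hand side is $LD^2/(800R(R+b))$.
\item[(ii)] If $b\le R\,2^{R/2}$, there is an $(R,b)$-method such that, on every problem satisfying Assumption \ref{hp:cvx},
\[
\E f(\hat x)-f(x^*)\le\frac{200\,LD^2}{R(R+b)} .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Apply Lemma \ref{lem:cheb} with $q=R+t+1$ and $\Lambda=Lt/(2(b+t))$. Let $A$ be diagonal, with each $\lambda_j$ repeated $d=\lceil200R^2e^t\rceil$ times, and with zeros elsewhere. Let $x^*$ equal $D\sqrt{\mu_j/d}$ on the coordinates of $\lambda_j$ and $0$ elsewhere. Set
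\[
\phi(x;\xi)=\frac L2\sum_l\xi_lx_l^2-\langle Ax^*,x\rangle,
\]
where the $\xi_l$ are independent Bernoulli variables of mean $A_{ll}/L$. Assumption \ref{hp:cvx} holds. The method is run on the rotated losses $\phi(O^T\cdot\,;\xi)$, with $O$ uniformly random.

Let $U_j$ be the set of coordinates of $\lambda_j$ at which $\xi_l=0$ in all $b$ samples, and let $U=\bigcup_jU_j$. The size $|U_j|$ is binomial with mean $ds_j$. Since $\Lambda\le L/2$ and $2b/L\le t/\Lambda$,
\begin{equation}\label{damp}
s_j=(1-\lambda_j/L)^b\ge e^{-2b\lambda_j/L}\ge e^{-t\lambda_j/\Lambda}\ge\max\{e^{-t},\,(1-\lambda_j/\Lambda)^{2t}\}.
\end{equation}
By Chebyshev's inequality, $|U_j|\ge ds_j/2$ except with probability $4e^t/d$.

Condition on samples for which this holds for all $j$, and reveal the columns of $O$ outside $U$. On $\R^U$ the method is then in the setting of Lemma \ref{lem:krylov}, with $h$ the restriction of $Ax^*$. Hence there is a polynomial $p$ of degree at most $R+1$, with $p(0)=1$, such that for all $j$
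\[
(x^*-O^T\hat x)_{U_j}\in p(\lambda_j)\,x^*_{U_j}+\mathcal G_j .
\]
Here $\mathcal G_j$ is spanned by the restrictions of $g_1,\dots,g_{R+1}$ to $U_j$. The projection of $x^*_{U_j}$ on $\mathcal G_j$ has expected squared norm $\|x^*_{U_j}\|^2(R+1)/|U_j|$. So, except with probability $4(R+1)e^t/d$,
\[
\operatorname{dist}^2(x^*_{U_j},\mathcal G_j)\ge\tfrac12\|x^*_{U_j}\|^2\ge\tfrac14D^2\mu_js_j .
\]
There are $q+1\le4R$ indices $j$, so the exceptional probabilities sum to at most $1/4$. Outside these events, \eqref{damp} shows that the error is at least
\[
\frac{D^2}8\sum_j\mu_j\lambda_j\big[p(\lambda_j)(1-\lambda_j/\Lambda)^t\big]^2\ge\frac{D^2\Lambda}{8(2q+1)^2},
\]
by Lemma \ref{lem:cheb}. Since $2q+1\le7R$, the claim holds for a random $O$, and therefore for some fixed $O$.

(ii) If $b<R$, use Nesterov's accelerated method, whose error is at most $2LD^2/R^2$ \cite{fista}. Otherwise we use the scheme of \cite{mig}, with the initial doubling phase of \cite{varag}.

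The state is a pair $(w,z)$, initially $(0,0)$. An epoch of length $l$ with parameter $a\in(0,1/2]$ makes one fine call at $w$. It then repeats $l$ times, each time with an unused sample,
\[
y=az+(1-a)w,\qquad v=\nabla\phi(y;\xi)-\nabla\phi(w;\xi)+\nabla f(w),\qquad z^+=z-\eta v,\qquad\eta=\frac1{4La}.
\]
At the end, $w$ is replaced by the average of the $l$ points $y^+=az^++(1-a)w$.

Let $F=f-f(x^*)$ and $B=f(w)-f(y)-\langle\nabla f(y),w-y\rangle$. Convexity and smoothness of the losses give $\E\|v\|^2-\|\nabla f(y)\|^2\le2LB$. For one step, conditionally on the past, we have
\begin{align*}
\tfrac1aF(y)-\tfrac{1-a}a\big(F(w)-B\big)&\le\langle\nabla f(y),z-x^*\rangle=\frac{\|z-x^*\|^2-\E\|z^+-x^*\|^2}{2\eta}+\frac\eta2\E\|v\|^2,\\
\tfrac1a\E F(y^+)&\le\tfrac1aF(y)-\eta\|\nabla f(y)\|^2+\frac\eta2\E\|v\|^2 .
\end{align*}
The first line uses the convexity of $f$, and the second its smoothness. Add the two lines, use $2L\eta\le(1-a)/a$, and average over the epoch. With $\delta=\E F(w)$ and $Z=\E\|z-x^*\|^2$, the values after the epoch satisfy
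\begin{equation}\label{epoch}
\frac{\delta^+}{a^2}+\frac{2L}lZ^+\le\frac{1-a}{a^2}\,\delta+\frac{2L}lZ .
\end{equation}

Let $2^k$ be the largest power of two that is at most $b/R$, so that $k\le R/2$. First run $k$ epochs with $a=1/2$ and lengths $1,2,\dots,2^{k-1}$. For these, \eqref{epoch} reads $2l\delta^++LZ^+\le l\delta+LZ$, so they end with $2^k\delta+LZ\le\frac32LD^2$.

Then run $R-k$ epochs of length $2^k$ with $a_i=2/(i+4)$, $i=0,1,\dots$. Since $(1-a_{i+1})/a_{i+1}^2\le1/a_i^2$, inequality \eqref{epoch} telescopes. The last parameter is at most $4/R$, so the final $w$ satisfies $\delta\le48LD^2/(2^kR^2)$. At most $b$ samples are used, and $2^k\ge(R+b)/(4R)$.
\end{proof}

\begin{remark}
If $n\ge10^7R^6$, we may take $t=\min\{R,\lfloor\frac12\ln n\rfloor\}$ in Theorem \ref{thm:cvx}(i). With $\kappa=LD^2/\epsilon$, reaching the error $\epsilon$ then requires
\[
R\ge c\min\Big\{\sqrt\kappa,\ \frac\kappa b,\ \sqrt{\frac{\kappa\log n}b}\Big\}.
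\]
So the logarithm of the dimension in the analyses of statistical preconditioning reflects a real cost, and not only the use of matrix concentration.
\end{remark}

\section{Conclusions}\label{sec:concl}

We have determined what a hierarchy of samples can save when the guarantee may not depend on the dimension. In both the nonconvex and the convex case, $R$ fine evaluations and $b$ fully known samples are worth about $\sqrt{R(R+b)}$ one-level iterations. The worst-case gain of a multilevel stochastic method therefore comes from drawing new coarse data. Adding levels, or solving the coarse problems more accurately, does not replace it.

The results have two main limitations. First, the nonconvex bounds differ by a factor $\log R$, and we do not know which side is sharp. Second, the hard problems are very large: the dimension is exponential in $R$ in the convex case, and doubly exponential in $H$ in the nonconvex case. They do not rule out savings on structured or low-dimensional problems, such as those tested in \cite{mpr}. For convex losses, Theorem \ref{thm:cvx} and \cite{jksw} describe the role of the dimension up to logarithms. For nonconvex losses, the smallest dimension in which a fixed coarse sample stops being useful remains to be found.

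\end{document}
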